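# A SHARP FACTOR-OF-TWO LIMIT ON SUBSET-FIRST BUDGET ALLOCATION FOR NORMAL TOP-m SELECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study sequential selection of the top $m$ of $k$ normal designs with distinct means and known variances. The $OCBA_{ss}$ procedure of Gao and Chen (2015) first chooses between the estimated optimal and non-optimal subsets, and then simulates that subset's member of the hardest pairwise comparison. We determine the best worst-case efficiency obtainable by changing the first choice. Efficiency is the large deviations rate associated with the realized allocation, divided by the best static rate. We construct problems, with many designs and unequal variances, on which the long-run efficiency is almost surely at most $1/2+\eta$, for any given $\eta>0$. The bound covers every rule that chooses the subset from the true parameters, the sampling history, and all outputs except the latest one of each design. A fair coin achieves efficiency at least $1/2$ on every problem, so the constant is exact.

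## 1 INTRODUCTION

A basic problem in ranking and selection is to divide a simulation budget among $k$ designs so that the best $m$ can be identified. The optimal computing budget allocation (OCBA) approach derives conditions for a good allocation and then samples sequentially to meet them (Chen et al. 2000, Chen et al. 2008). Glynn and Juneja (2004) supplied the usual benchmark, the static allocation with the largest exponential rate of decay of the error probability.

Gao and Chen (2015) proposed a two-level view of subset selection. One condition, involving only sample sizes and variances, divides the budget between the optimal and non-optimal subsets. Further conditions divide it within each subset. Their $OCBA_{ss}$ procedure accordingly chooses a subset and then simulates the design in it that is hardest to distinguish from the other subset. We call procedures of this form *subset-first*. For $m=1$ and known variances nothing is lost, since the allocation converges to the optimal one (Li and Gao 2023). Related results were obtained by Chen and Ryzhov (2023) and Bandyopadhyay et al. (2024).

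The case $m>1$ is different. Zhang et al. (2023) noted that the conditions of Gao and Chen are incomplete. You et al. (2023), the work closest to ours, showed that they are not sufficient for optimality. They also gave a five-design numerical example in which choosing the subset with the optimal fixed probability misses the optimal rate, and they proposed a rule that examines the pair being compared (see also Qin and You 2023). These results do not determine how large the unavoidable loss is. In particular, they leave open whether a rule that learns from the sampling history can remove it.

We show that, for normal outputs with distinct means and known variances, the best efficiency that a subset-first procedure can guarantee over all $k$ and $m$ is exactly $1/2$. The main result, Theorem 5, constructs a single problem on which all such procedures need nearly twice the optimal budget. The subset rule may be randomized, depend on the history, and know the true means. Theorem 6 shows that a fair coin matches the bound. It extends to subset selection the factor-two guarantee that Russo (2020) proved for $m=1$.

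Section 2 defines the procedures and the efficiency measure. Section 3 proves the impossibility result, Section 4 gives the matching procedure, and Section 5 concludes.

## 2 PROBLEM FORMULATION

Smaller means are better. Outputs are independent and normal, the means are distinct, and the variances are known. After a fixed positive number of initial replications of each design, replications are taken one at a time. Our notation is:

- $t$: number of replications taken so far;
- $J_h,\sigma_h^2$: mean and variance of design $h$;
- $N_h,\bar J_h$: its sample size and sample mean at time $t$, with $v_h=\sigma_h^2/N_h$;
- $S_o,S_n$: the true top $m$ designs and the remaining designs;
- $\hat S_o,\hat S_n$: the corresponding sets determined by the sample means;
- $\delta_e=|J_i-J_j|$ for a pair $e=(i,j)$.

For budget proportions $\alpha$, let

$$\Gamma(\alpha)=\min_{e=(i,j)\in S_o\times S_n}\frac{\delta_e^2}{\sigma_i^2/\alpha_i+\sigma_j^2/\alpha_j},\qquad \Gamma^*=\max_\alpha\Gamma(\alpha).$$

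Under the static allocation $\alpha$, the probability of false selection and its Bonferroni bound both decay with exponential rate $\Gamma(\alpha)/2$. Define

$$G_e=\frac{\delta_e^2}{v_i+v_j},\quad G(t)=\min_{e\in S_o\times S_n}G_e,\qquad Z_e=\frac{(\bar J_i-\bar J_j)^2}{v_i+v_j},\quad Z(t)=\min_{e\in \hat S_o\times \hat S_n}Z_e .$$

The function $G$ is nondecreasing and has bounded increments. The *efficiency* at time $t$ is

$$\operatorname{eff}(t)=\frac{\Gamma(N_1/t,\dots,N_k/t)}{\Gamma^*}=\frac{G(t)}{t\,\Gamma^*}.$$

The pair attaining $Z(t)$ is the *critical pair*. If every design is simulated infinitely often, then almost surely the estimated subsets are eventually correct and $Z_e/G_e\to1$ for every pair.

A *subset rule* names $\hat S_o$ or $\hat S_n$ before each replication. It may be any measurable function of:

1. the true means and variances;
2. the sequence of designs simulated so far, and the past and present estimated subsets;
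3. all outputs except the most recent output of each design;
4. independent random numbers.

A non-anticipating procedure is *subset-first* if it follows some subset rule in the following sense. Almost surely, all but $o(T)$ of its first $T$ replications go to the member of the critical pair in the named subset.

With known variances and unit increments, $OCBA_{ss}$ is subset-first. It names $\hat S_o$ exactly when $\sum_{\hat S_o}N_i^2/\sigma_i^2<\sum_{\hat S_n}N_j^2/\sigma_j^2$, and its two candidate designs form the critical pair. The $o(T)$ allowance admits sublinear forced exploration. It also admits coins whose adaptively tuned bias converges to a constant depending on the problem.

## 3 THE LIMIT OF SUBSET-FIRST ALLOCATION

In this section we construct the hard problem and approximate short stretches of sampling by a linear model. We then bound the progress of any subset rule in that model and transfer the bound back.

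### 3.1 A Hard Selection Problem

We begin with a lemma on random walks. Let $H=\phi/(1-\Phi)$ be the standard normal hazard rate. It is increasing and 1-Lipschitz, and $H(y)\le1+y_+$.

**Lemma 1** Let $X^0=0,X^1,\dots$ be a random walk with $N(a^2,4a^2)$ increments. Put

$$\rho(x)=\frac1{2a}H\!\left(\frac{x-1-X^{\nu-1}-a^2}{2a}\right)$$

if some $\nu\ge1$ satisfies $X^0,\dots,X^{\nu-1}<x-1$, $X^{\nu-1}\ge x-2d^2$ and $X^\nu>x$. Otherwise put $\rho(x)=0$. For each $\varepsilon>0$ and each sufficiently large $d$, there is $x_0>0$ with the following property. For every $\Lambda$, if $a$ is close enough to $d$, then $\rho\le1$ and

$$E\rho(x)\ge(1-\varepsilon)/d^2\qquad\text{for }x_0\le x\le\Lambda .$$

*Proof.* The bound on $H$ gives $\rho\le 1$. Define

$$\psi(y)=\mathbf 1\{1<y\le2d^2\}\,\frac1{2a}H\!\left(\frac{y-1-a^2}{2a}\right)\left[1-\Phi\!\left(\frac{y-a^2}{2a}\right)\right]\le1 .$$

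Then $E\rho(x)=\sum_{l\ge0}E[\psi(x-X^l);\,X^0,\dots,X^l<x-1]$. Removing the restriction adds at most the expected number of visits below $x-1$ after the first passage over $x-1$. That number is at most $\sum_{l\ge1}P(X^l<0)\le\sum_{l\ge1}e^{-la^2/8}=o(d^{-2})$.

Take $a=d$. By the renewal theorem on the line (Feller 1971, Section XI.9), the expected number of visits to $x+I$ tends to $|I|/d^2$ for every bounded interval $I$. Hence $\sum_lE\psi(x-X^l)\to d^{-2}\int\psi$ as $x\to\infty$. Substituting $y=d^2+2du$ and applying Fatou's lemma gives $\liminf_{d\to\infty}\int\psi\ge1$. This proves the bound for $a=d$, with $\varepsilon/2$ in place of $\varepsilon$. The last series is continuous in $a$, uniformly for $x\in[x_0,\Lambda]$, which completes the proof. □

Fix $\varepsilon\in(0,1/20)$. We choose, in this order, a large $d$ with $d^2\ge10/\varepsilon$, a large $\Lambda$, a large integer $r$, and a small $\gamma>0$. Put

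$$g=r^{-3},\qquad L=r^{14},\qquad M=r^{40}.$$

The problem consists of four clusters. The means are distinct and lie within $\gamma$ of the center of their cluster.

| Cluster | Number of designs | Center | Standard deviation |
|---|---|---|---|
| far designs of $S_o$ | $L$ | $g/2-1$ | $1/d$ |
| near designs of $S_o$ | $r^{25}$ | $-g/2$ | $r^{-9}$ |
| near designs of $S_n$ | $r^{25}$ | $g/2$ | $r^{-9}$ |
| far designs of $S_n$ | $L$ | $1-g/2$ | $1/d$ |

Thus $k=2m$. Up to an error of $2\gamma$, the gap $\delta_e$ across the two subsets is $g$ for near–near pairs, $1$ for far–near pairs, and $2-g$ for far–far pairs.

The allocation with $v_i=1-g^2$ for far designs and $v_j=g^2/4$ for near designs has $G\ge1$. Its budget is $2L/(d^2(1-g^2))+8L/r$. Therefore, for large $r$,

$$\Gamma^*\ge(1-\varepsilon)\frac{d^2}{2L}.\tag{1}$$

Fix a subset-first procedure. If some design is simulated only finitely often, then $G$ is bounded and the efficiency tends to zero. Almost sure statements in the rest of this section therefore refer to the event that every design is simulated infinitely often.

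Call a time $t$ *eligible* if $G(t)\ge2t/L$. At eligible times every $N_h$ is at least a constant multiple of $t$. Call a pair $e\in S_o\times S_n$ *active* if $Z_e(t)\le Z(t)+\sqrt t$. The *neighbors* of a far design are the designs that form active pairs with it. A neighbor is *private* if it belongs to no other active pair, and *shared* otherwise.

**Lemma 2** Almost surely, the following hold at all sufficiently large eligible times.

(a) Every far design $i$ satisfies $|Zv_i-1|\le2g^2$.

(b) No far–far pair is active, and every far design has at most two shared neighbors.

(c) If a near design $j$ belongs to an active pair $e$, then $a_{e,j}:=Zv_j/(\sigma_j\delta_e)$ lies in $[r^2,2r^6]$.

*Proof.* Every pair satisfies $G(v_i+v_j)\le\delta_e^2$. Equality holds up to $o(1)$ for critical pairs, and for active pairs at eligible times. In particular, $Gv_j\le(g+2\gamma)^2$ for near designs and $Gv_i\le(1+2\gamma)^2$ for far designs. Far–far pairs thus have $G_e\ge1.5G$, so they are eventually neither critical nor active.

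For (a), only the lower bound remains. Let $t'\le t$ be the last time at which $i$ was simulated as a member of the critical pair. Then $N_i(t)=N_i(t')+o(t)$, so $t'\to\infty$ and $v_i(t)/v_i(t')\to1$. The other member of that pair was a near design. Hence

$$G(t')v_i(t')\ge(1-2\gamma)^2-(g+2\gamma)^2-o(1).$$

Since $G(t)\ge G(t')$, (a) follows for small $\gamma$.

For (b), we use the Monge exchange argument from one-dimensional transport. Let $i,i'\in S_o$ and $j,j'\in S_n$, with $J_i<J_{i'}$ and $J_j<J_{j'}$. If $(i,j')$ and $(i',j)$ were both active, then

$$2(J_{i'}-J_i)(J_{j'}-J_j)=\delta_{ij'}^2+\delta_{i'j}^2-\delta_{ij}^2-\delta_{i'j'}^2\le o(1),$$

which is impossible. So only the neighbors with the smallest and largest means can be shared.

For (c), some design $j'$ in the cluster of $j$ has $N_{j'}\le t/r^{25}$, and so $Gv_{j'}\ge2r^{-7}$. Compare $e$ with the pair obtained by replacing $j$ with $j'$. This gives $Gv_j\ge2r^{-7}-O(\gamma)-o(1)$. Together with $Gv_j\le(g+2\gamma)^2$ and $g-2\gamma\le\delta_e\le1+2\gamma$, it proves (c). □

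### 3.2 A Linear Approximation

Divide time into *stages* of $M$ replications, which we also call steps. We may assume that each stage draws fresh output sequences and discards whatever it does not use. Write an output of design $h$ as $J_h+\sigma_h\xi$ if $h\in S_n$, and as $J_h-\sigma_h\xi$ if $h\in S_o$.

Consider a stage that starts at a large eligible time $t$, with all $|\xi|\le\log t$. One replication of $h\in e$ changes the estimated gap of $e$ by $(\sigma_h\xi+o(1))/N_h$. It changes $v_h$ by $-(1+o(1))v_h/N_h$. By Taylor expansion, it changes $Z_e$ by

$$a^2+2a\xi+o(1)(1+|\xi|),\qquad a=\frac{G_ev_h}{\sigma_h\delta_e}\le2r^9,\tag{2}$$

where $a$ is evaluated at time $t$. For an active pair, $a=a_{e,j}+o(1)$ at a near member $j$. At a far member $i$ we have $a=d_i+O(\gamma)+o(1)$, where $d_i:=dZv_i$.

The *linear run* of the stage is defined as follows.

- Only active pairs are kept. Pair $e$ starts with value $Z_e(t)-Z(t)$.
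- Simulating a far design $i$ adds $d_i^2+2d_i\xi$ to every pair containing $i$, where $\xi$ is standard normal.
- Simulating a near design $j$ adds $a_{e,j}^2+2a_{e,j}\xi$ to every pair $e$ containing $j$. Here $\xi$ has hazard rate $\tilde H(y)=(\min\{H(y),H(r)\}-H(-r))_+$. Thus $\xi\ge-r$, and these increments are at least 1.
- Each step selects the pair of smallest value and simulates its member in the subset named by the rule. The rule receives the history of the linear run, with $S_o,S_n$ as the estimated subsets.

We add one convention, called *substitution*. Suppose the selected pair contains a far design $i$, and its near member is about to be simulated for the first time in the stage. Then, among the neighbors $j$ of $i$ not yet simulated in the stage, we simulate the one with the smallest exact statistic $Z_{ij}$.

Let $W$ be the smallest value after $M$ steps, and let $b_i$ be the number of steps that simulate $i$.

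**Lemma 3** If $\gamma$ is small enough, the following holds almost surely for all sufficiently late stages with an eligible start. Given the past, the linear run can be coupled with the exact run that always obeys the rule so that, with probability at least $1-e^{-r}$, both simulate the same designs and $|W-(Z(t+M)-Z(t))|\le1$.

*Proof.* Couple the first $M$ outputs of each design so that they agree in the two runs and all have $|\xi|\le r$. This fails with probability $O(kMre^{-r^2/2})$. When it succeeds, the estimated subsets remain correct and, by (2), no inactive pair becomes critical.

Fix the numbers of additional replications of all designs, with total at most $M$, and fix two active pairs $e,e'$. We ask whether the exact and linear values order these pairs differently. There are four cases.

1. Neither pair has a simulated member. Then the orders agree.
2. A design in exactly one of the pairs has been simulated. With normal outputs, the linear difference is normal with standard deviation at least 1. The approximation error is $O(\gamma)+o(1)$, so the orders differ with probability $O(\gamma)+o(1)$.
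3. The only simulated member is a common near design $j$. The error is $o(1)$. The standard deviation is at least $2|a_{e,j}-a_{e',j}|$, which is bounded away from zero as $t\to\infty$ because $\delta_e\ne\delta_{e'}$. The orders differ with probability $o(1)$.
4. The only simulated member is a common far design. If the two runs select such pairs, substitution makes them simulate the same design.

The number of comparisons does not depend on $\gamma$ or $t$. A union bound and induction on the steps show that the runs agree with the stated probability. The bound on $W$ follows from (2). □

### 3.3 The Cost of Progress in the Linear Run

**Lemma 4** Put $C=6(\Lambda+1)$. If $d$, $\Lambda$ and $r$ are successively chosen large enough, then for every subset rule and every starting state satisfying Lemma 2(a)–(c),

$$E\left[(4-5\varepsilon)\frac{L}{d^2}W-Cr^5\sum_{i\text{ far}}\bigl(W-(1-4g^2)d^2b_i\bigr)\right]\le(1+2\varepsilon)M.\tag{3}$$

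*Proof.* In this proof, $O(\cdot)$ and $o(\cdot)$ refer to $r\to\infty$ with $\varepsilon,d,\Lambda$ fixed. They are uniform in the rule and the starting state.

**Step 1: a continuous clock.** For a far design $i$ with neighbor $j$, write the value of their pair as $X_i+Q_{ij}$, where $X_i$ is the sum of the increments of $i$. Each $Q_{ij}$ is nonnegative and increases by jumps of at least 1. Let $p_i=\min_jQ_{ij}$, with $p_i=\infty$ if $i$ has no neighbor.

Raise a *level* $z$ continuously from 0. Whenever some pair has value at most $z$, perform steps until all values exceed $z$. The steps at one level form a *burst*. Ties have probability zero and near increments are positive, so a burst involves at most one far design. Stop at the level $\zeta$ of the $M$th step.

Each far design is either *away* or *waiting*, and carries a nondecreasing variable $\pi_i$. Initially it is waiting with $\pi_i=0$. After a burst involving $i$, it is away with $\pi_i=p_i$ if the last step simulated $i$. Otherwise it is waiting.

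- While $i$ is away, $\pi_i$ is constant. An *arrival* occurs when $z$ reaches $X_i+\pi_i$. If $p_i$ still equals $\pi_i$, a burst starts. Otherwise a shared neighbor has been simulated in the meantime. The arrival is then called *empty*, and $i$ starts waiting.
- While $i$ is waiting, $\pi_i=z-X_i$. A *return* occurs when $\pi_i$ reaches $p_i$, and a burst starts.

Between bursts we have $z-X_i\le\pi_i\le p_i$. Let $\Pi_i$ be the final value of $\pi_i$, and let $\Pi=\sum_i\Pi_i$. The total level time spent waiting by all far designs is at most $\Pi$.

**Step 2: intensities.** Call a private neighbor *hidden* if it has been simulated in the stage and has not been in the selected pair since. Consider an observer who sees the rule's random numbers, all steps and all arrivals. The observer also sees all outputs, except the latest outputs of away designs and of hidden neighbors. This includes every input of the rule, so the rule's next choice is predictable for the observer.

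The observed history forces $X_i>z-\pi_i$ for each away design and $Q_{ij}>\pi_i$ for each hidden neighbor. Changing the unseen outputs within these ranges leaves the observed history unchanged. The unseen outputs are therefore conditionally independent, with their original laws restricted to these half-lines.

Let a prime denote the value before the latest increment. Arrivals of an away design then have intensity

$$\lambda_i=\frac1{2d_i}H\!\left(\frac{z-\pi_i-X_i'-d_i^2}{2d_i}\right).$$

Returns of a waiting design at hidden neighbors have intensity

$$\mu_i=\sum_{j\text{ hidden}}\frac1{2a_{ij,j}}\tilde H\!\left(\frac{\pi_i-Q_{ij}'-a_{ij,j}^2}{2a_{ij,j}}\right).\tag{4}$$

We also use (4) to define $\mu_i$ while $i$ is away. The expected sum of a bounded predictable weight over the events of a point process equals the expected integral of that weight against the intensity (Brémaud 1981).

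Three kinds of events are called *irregular*: empty arrivals, returns at neighbors that are not hidden, and arrivals or returns whose burst uses substitution. There are at most $k$ of the last kind.

To count the others, consider a private neighbor that has been simulated and is not hidden. It attains $p_i$, and $i$ ends each burst away until that neighbor is simulated again. Hence events of the first two kinds occur only at values $Q_{ij}\le\Pi_i$ of shared or not yet simulated neighbors. Each such value causes at most one event of each kind. By Lemma 2(b), the shared neighbors of $i$ supply at most $2(1+\Pi_i)$ values. So there are at most $O(k)+4\Pi$ irregular events.

**Step 3: grouping the far designs.** Divide the level axis into *epochs* $(z_0,z_0+\Lambda]$. The number of epochs begun is $K\le\zeta/\Lambda+1$.

Within each epoch, *retire* a far design at the outset if it has more than $r^{12}$ private neighbors. There are at most $2L/r$ such designs. Retire any other far design once $\pi_i-\pi_i(z_0)\ge r^{-5}$, or once it has been involved in $r$ steps of the epoch. Designs that are not retired are *live*. Retirement is only bookkeeping and is reset in each epoch. The total number $R$ of retirements satisfies

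$$R\le(2L/r)K+r^5\Pi+M/r.\tag{5}$$

Each term of (4) is at most 1 and is Lipschitz in $\pi_i$ with constant $1/(4r^4)$. A term created during the epoch vanishes at $\pi_i(z_0)$, and each step involving $i$ removes at most one term. For a live design it follows that

$$|\mu_i(z)-\mu_i(z_0)|\le r^{12}r^{-5}/(4r^4)+r\le r^3.$$

Group the far designs of each subset at the start of the epoch. For each $\mu=r^4(1+1/r)^l\le r^{12}$, $l=0,1,\dots$, the live designs with $\mu\le\mu_i(z_0)<(1+1/r)\mu$ form a *fast group*. The remaining far designs of the subset form its *slow group*. Empty groups are ignored.

There are $O(r\log r)$ groups, and the parameters $\mu$ sum to $O(r^{13})$. Live members of a fast group satisfy $|\mu_i-\mu|\le2\mu/r$. Live members of a slow group satisfy $\mu_i\le2r^4$.

For a group with $\ell$ members, put $c=(1-\varepsilon)\ell/d^2$. Let $A(z)$ be the total arrival intensity of its live members, and put $D=(c-A)_+$.

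**Step 4: arrivals are spread evenly.** Let $X^0=X_i(z_0),X^1,\dots$ be the successive values of $X_i$, continued with unused outputs if necessary. Put $x=z-\pi_i(z_0)$. Suppose that $i$ is live just before level $z$, and that $X^0,\dots,X^{\nu-1}<x-1$ and $X^\nu>x$.

Every value of $X_i$ already replaced in this epoch is less than $x$. The current value is at least $z-\pi_i>x-1$. So the current value is $X^\nu$, and $i$ is away because $X^\nu>x\ge z-\pi_i$. Since $H$ is increasing, the arrival intensity of a live design is at least

$$\rho_i(z-z_0-\omega_i),\qquad \omega_i=X_i(z_0)+\pi_i(z_0)-z_0\ge0,$$

where $\rho_i$ is the function of Lemma 1 for the walk $X^l-X^0$.

Condition on all outputs used up to level $z_0$ and on the rule's random numbers. The $\rho_i$ are then independent and lie in $[0,1]$. Since $d_i\to d$ as $r\to\infty$, Lemma 1 and a variance bound give

$$E\Bigl(c-\sum_i\rho_i\Bigr)_+\le\sqrt\ell+d^{-2}\,\#\{i:z-z_0<\omega_i+x_0\}.$$

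The terms $\sqrt\ell$ sum to $o(L)$ over the groups.

A waiting design has $\omega_i=0$. If $i$ is away and its latest increment $Y$ was made at level $z'$, then $\omega_i\le Y-(z_0-z')$. One increment therefore contributes at most $Y+\Lambda$ to the sum of $\min\{\omega_i,\Lambda\}$ over epochs. We use this bound when $Y>\sqrt\Lambda$, and use $\omega_i\le\sqrt\Lambda$ otherwise. Each retirement removes at most 1 from $\sum_i\rho_i$ for at most one epoch. Altogether,

$$E\int_0^\zeta\sum_{\rm groups}D\,dz\le\Lambda ER+\left(\frac{2L(x_0+\sqrt\Lambda)}{d^2}+o(L)\right)EK+\theta M.\tag{6}$$

Here $\theta$ is the supremum of $E[Y+\Lambda;\,Y>\sqrt\Lambda]$ over $Y\sim N(a^2,4a^2)$ with $0<a\le2d$. It tends to zero as $\Lambda\to\infty$.

**Step 5: a potential function.** Fix a group. Let $w$ be its number of live waiting members, and let $B$ be the sum of their intensities $\mu_i$. Let $\chi=1$ if the rule's next choice is the subset that does not contain the group, and $\chi=0$ otherwise. A step involving a member of the group thus simulates a near design when $\chi=1$.

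For a fast group, put $u=c+\mu w$ and

$$V=(\text{number of steps involving the group})+\sum_{l=1}^{w}\frac{4c}{c+\mu l}.$$

A regular arrival of a live member changes $V$ by at least $1+4c\chi/(u+\mu)$. A regular return changes it by at least $1-4c(1-\chi)/u$. Assign these predictable weights to all arrivals of live members and to all their returns at hidden neighbors. The change in $V$ is at least the total weight, less 5 for each irregular event and each retirement.

The two weights lie in $[1,5]$ and $[-3,1]$, and $|B-\mu w|\le3B/r$. Hence weight accrues with intensity at least

$$c\left(1+\frac{4c\chi}{u+\mu}\right)+\mu w\left(1-\frac{4c(1-\chi)}u\right)-5D-\frac{9B}r .$$

Since $\mu w=u-c$, the first two terms are at least

$$u+\frac{4c^2}{u+\mu}-4c(1-\chi)\ \ge\ 4c\chi-\mu,\tag{7}$$

by the inequality of arithmetic and geometric means.

For a slow group, take $V=4w$, with weight $4\chi$ for arrivals and $-4$ for returns. The same accounting applies, and the intensity is at least $4c\chi-4D-8r^4w$.

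At every level, exactly one subset is not named. So the sum of $c\chi$ over all groups is $(1-\varepsilon)L/d^2$, whatever the rule does. The changes in $V$ over all groups and epochs total at most $M+8LK$. Also $E\int\sum B\,dz\le M$ and $\int\sum w\,dz\le\Pi$. Therefore

$$4(1-\varepsilon)\frac L{d^2}E\zeta\le\Bigl(1+\frac9r\Bigr)M+8L\,EK+O(r^{13})E\zeta+(8r^4+20)E\Pi+5ER+5E\!\int_0^\zeta\!\sum D\,dz+O(k).$$

Insert (5), (6) and $K\le\zeta/\Lambda+1$. Choose $\Lambda$ so that

$$5\theta\le\frac\varepsilon2,\qquad\frac{8d^2+10(x_0+\sqrt\Lambda)}\Lambda\le\frac\varepsilon2.$$

For large $r$ we obtain

$$(4-5\varepsilon)\frac L{d^2}E\zeta\le(1+\varepsilon)M+Cr^5E\Pi.\tag{8}$$

**Step 6: eliminating $\zeta$ and $\Pi$.** Consider the first $M$ outputs of every design. Let $\Omega$ be the maximum of all single increments and of all decreases of any $X_i$ over consecutive replications. A sum of far increments is below $-y$ with probability at most $e^{-y/2}$. Together with $a_{e,j}\le2r^6$, a union bound gives $E\Omega=O(r^{13})$.

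All values are at least $\zeta$ when the last burst starts, and the last selected pair has value at most $\zeta$. Hence $|W-\zeta|\le\Omega$. The definition of $\pi_i$ gives $\Pi_i\le\zeta-X_i+\Omega$ at the end of the run. By Wald's identity and Lemma 2(a),

$$EX_i=d_i^2Eb_i\ge(1-4g^2)d^2Eb_i.$$

Substituting these bounds into (8) introduces an error of $O(r^5L)E\Omega=O(r^{32})$. This is at most $\varepsilon M$ for large $r$, which proves (3). □

### 3.4 The Efficiency Bound

**Theorem 5** For every $\eta>0$, there is a selection problem with normal outputs, distinct means, known variances and $k=2m$ on which every subset-first procedure satisfies

$$\limsup_{T\to\infty}\operatorname{eff}(T)\le\frac12+\eta\qquad\text{almost surely.}$$

*Proof.* Use the problem of Section 3.1, and define

$$F(t)=(4-5\varepsilon)\frac L{d^2}Z(t)-Cr^5\sum_{i\text{ far}}\bigl(Z(t)-(1-4g^2)d^2N_i(t)\bigr).$$

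By Lemma 2(a), each summand lies in $[0,6g^2Z]$ at large eligible times. Since $r^5g^2=1/r$, for large $r$ we have at those times

$$(4-6\varepsilon)LZ/d^2\le F\le4LZ/d^2.\tag{9}$$

Consider the stages whose start is eligible and satisfies the conclusions of Lemmas 2 and 3. This property is determined by the past. Call such a stage *faulty* if the coupling fails or if the procedure departs from its rule during the stage. In a stage that is not faulty, the increment of $F$ differs from the random variable in (3) by $O(r^{19})$. By the martingale strong law, the number of faulty stages before $T$ is at most $e^{-r}T/M+o(T)$.

Let $\xi^*$ be the largest $|\xi|$ among the first $M$ outputs of all designs in either run of a stage. These maxima are independent and identically distributed across stages, and their second moment is bounded by a polynomial in $r$. Almost surely, the normal outputs satisfy $|\xi|\le\log t$ in all late stages. By (2), both the increment of $F$ and the variable in (3) are then bounded in absolute value by a fixed power of $r$ times $1+\xi^*$.

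By the Cauchy–Schwarz inequality and the strong law, the total discrepancy from faulty stages before $T$ is at most $r^{O(1)}e^{-r/2}T+o(T)$. Now apply the martingale strong law to the variables in (3), whose conditional second moments are uniformly bounded. For large $r$ we get, almost surely,

$$F(t_2)-F(t_1)\le(1+3\varepsilon)T+o(T).\tag{10}$$

This holds uniformly over sufficiently large stage boundaries $t_1\le t_2\le T$ such that all times between them are eligible.

If $G(T)<d^2T/(5L)$, then (1) gives $\operatorname{eff}(T)<1/2$. Otherwise, let $t_1$ be the first stage boundary with $G(t_1)\ge\varepsilon G(T)$, and let $t_2$ be the last stage boundary before $T$. All times in $[t_1,T]$ are eligible, because $d^2\ge10/\varepsilon$. Since $G$ has bounded increments, $t_1\to\infty$, $G(t_1)=\varepsilon G(T)+O(1)$ and $G(t_2)=G(T)-O(1)$. From (9), (10) and $Z/G\to1$,

$$(4-10\varepsilon)\frac L{d^2}G(T)\le(1+3\varepsilon)T+o(T).$$

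Combining this with (1),

$$\limsup_{T\to\infty}\operatorname{eff}(T)\le\frac{2(1+3\varepsilon)}{(4-10\varepsilon)(1-\varepsilon)}.$$

The right side tends to $1/2$ as $\varepsilon\to0$. None of the parameters depends on the procedure. □

### 3.5 Analysis of the Bound

We describe the mechanism informally. An optimal allocation for the hard problem spends almost everything on far designs. A typical critical pair has one far member and one near member, so only one of the two subsets is worth sampling. Simulation noise prevents the rule from knowing which.

A wrong choice does reveal information, and one might expect the rule to correct it at the next step. The large near clusters prevent this. The wasted replication raises the pair just enough for many other pairs to come first. The far design then returns after an approximately memoryless delay.

A rule can try to accumulate waiting designs on one side and serve them together. Inequality (7) shows that accumulating them costs at least as much as it saves. If a subset is named during a fraction $f$ of the level axis, each useful replication in that subset costs at least about $4(1-f)$ replications. The two subsets have fractions $f$ and $1-f$, so the average cost is at least about 2.

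## 4 A SEQUENTIAL PROCEDURE THAT ATTAINS THE LIMIT

The following procedure needs no knowledge of the true means.

**Fair-Coin Allocation Procedure**

1. Take the initial replications of every design.
2. Compute the estimated subsets and the critical pair.
3. Choose a subset by an independent fair coin, and simulate its member of the critical pair once.
4. Return to step 2 until the budget is exhausted, and then select $\hat S_o$.

The counting argument below is in the spirit of the analysis of the LUCB algorithm by Kalyanakrishnan et al. (2012).

**Theorem 6** For every problem with $1\le m<k$, normal outputs, distinct means and known variances, the fair-coin procedure satisfies $\liminf_{T\to\infty}\operatorname{eff}(T)\ge1/2$ almost surely.

*Proof.* We first show that every design is simulated infinitely often. Suppose that the set $\mathcal F$ of designs simulated finitely often is nonempty. The sample means converge to almost surely distinct limits, so the estimated subsets stabilize. Each $Z_e$ converges, and its limit is finite exactly when $e$ meets $\mathcal F$. Hence $Z$ has a finite limit.

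Each subset is chosen infinitely often. So there are pairs $(i,j)$ and $(i',j')$ in $\hat S_o\times\hat S_n$ that are critical infinitely often, with $i$ and $j'$ respectively being simulated. Both statistics converge to the limit of $Z$. Thus $j,i'\in\mathcal F$ and

$$N_j(\bar J_j-J_i)^2/\sigma_j^2=N_{i'}(J_{j'}-\bar J_{i'})^2/\sigma_{i'}^2 .$$

For fixed designs and sample sizes, the two sides are independent and continuously distributed. There are countably many such choices, so this event has probability zero.

Let $\alpha^*$ be an optimal allocation, all of whose components are necessarily positive. Say that the member of the critical pair with the smaller ratio $N_h/\alpha_h^*$ is *behind*, with ties broken by index. Monotonicity and homogeneity give

$$G_{ij}\ge\Gamma^*\min\{N_i/\alpha_i^*,\,N_j/\alpha_j^*\}.$$

Fix $\eta>0$. For all large $t\le T$, the critical pair has $G_{ij}(t)\le(1+\eta)G(T)$. The member $h$ that is behind therefore satisfies $N_h(t)\le(1+\eta)\alpha_h^*G(T)/\Gamma^*$.

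Summing over $h$, at most $(1+\eta)G(T)/\Gamma^*+O(1)$ of the first $T$ replications go to the member that is behind. The coin chooses that member $T/2+o(T)$ times. Letting $\eta\to0$ completes the proof. □

Theorems 5 and 6 together give the exact constant.

**Corollary 7** Consider all $1\le m<k$ and all normal problems with distinct means and known variances. The largest long-run efficiency that a subset-first procedure can guarantee almost surely on every such problem is $1/2$.

The proof of Theorem 6 also shows what information is missing. Suppose a rule that knows the true parameters is also told the current critical pair. It can then always simulate the member that is behind. Every design is simulated infinitely often, since otherwise that member would eventually always lie in $\mathcal F$. The same count then gives $\operatorname{eff}(T)\to1$. For such a rule, seeing the pair before choosing the subset raises the guarantee from $1/2$ to $1$.

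## 5 CONCLUSIONS

We have determined the worst-case limit of the subset-first structure of $OCBA_{ss}$ for normal designs with distinct means and known variances. The structure is fully efficient for selecting the single best design. For general $m$, no subset rule of Section 2 guarantees more than half the optimal rate, and a fair coin already guarantees half. A better guarantee requires either using the latest outputs to choose the subset or changing how the design within the subset is chosen.

Our hard problems have very many designs and very unequal variances, so the result does not conflict with the good performance of $OCBA_{ss}$ reported on small examples. It concerns the efficiency of the realized allocation and does not give the exact error probability of an adaptive procedure. We leave open the best guarantee for fixed $k$, for equal variances, and for procedures that estimate the variances.
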